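\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE Limits of the Mapping Factor in Orthogonal Least Squares\\ based Compressive Spectrum Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for orthogonal least squares (OLS) depend on the mapping factor, the norm that an atom retains after $K$ other atoms are projected out. Existing analyses bound it from below by $1/\sqrt{\T}$, with $\T-1$ of order $K\log N/M$ for an $M\times N$ Gaussian matrix. In this paper, we ask how small $\T$ can be for any matrix, uniformly over all sets of atoms. We prove that the optimum is $1+(1+o(1))K/M$ when $N/M\to\infty$, $N=o(M^{3/2}/\log^2M)$ and $K=o(M/\log M)$. Coherence arguments reach this value only for $K=o(\sqrt M)$. We attain it with random matrices that asymptotically meet the Welch bound and whose $K$-column submatrices all have smallest singular value $1-o(1)$. When $N$ lies between two fixed powers of $M$ with exponents above one and $K$ is at most a small multiple of $M$, we further show that the optimal $\T-1$ is of order $(K/M)N^{\Theta(K/M)}$. For such $N$, a loss of order $K/M$ is therefore possible if and only if $K=O(M/\log M)$.
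\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressive} spectrum sensing (CSS) lets a cognitive radio locate a few occupied channels in a wide band from a small number of linear measurements. Orthogonal least squares (OLS) is a standard greedy solver for this task. At each iteration, it compares the candidate atoms after projecting out those already selected. The length of a projected atom, called the mapping factor, measures how much of a channel's signature remains visible. Lower bounds on it are a basic step in the analysis of greedy recovery \cite{cai,herzet,wen,lu2}.

Lu, Xu, Wang and Tian \cite{lu} derive a blind stopping rule for OLS from such a bound. For a matrix with coherence $\mu<1/(K-1)$, their Lemma~2 states that the mapping factor is at least $1/\sqrt{\T}$, where
\begin{equation}\label{eq:source}
\T=\Big(1-\frac{K\mu^2(1+\sqrt{K/M}+\rho)}{(1-\sqrt{K/M}-\rho)^2}\Big)^{-1}
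\end{equation}
and $\rho$ is a deviation parameter for the singular values of a Gaussian submatrix. They compare (\ref{eq:source}) with the bounds in \cite{cai,lu2} by how close each comes to one. This raises the question of how close to one any such bound can be.

Two kinds of matrices give partial answers. Gaussian matrices tolerate sparsity of order $M/\log N$, but their worst-case value of $\T-1$ carries a factor $\log N$. Matrices that meet the Welch bound $\mu\approx M^{-1/2}$ \cite{welch} avoid this factor, but coherence controls their submatrices only for $K\lesssim\sqrt M$. This barrier can be real: Steiner equiangular tight frames contain $O(\sqrt M)$ dependent columns \cite{steiner}. The closest result we know that passes it is due to Bourgain \emph{et al.} \cite{bdfkk}. Their explicit complex chirp matrices have coherence $M^{-1/2}$ and are restricted isometries of order $M^{1/2+\eps_0}$ with $N\le M^{1+\eps_0}$, for a small $\eps_0>0$. In the converse direction, sphere packing as used for superimposed codes \cite{furedi,dai} gives $\T\gtrsim K^{-1}(N/K)^{cK/M}$. For $N$ polynomial in $M$, this is vacuous unless $K$ is of order $M$.

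This paper determines the optimal $\T$. We first record a Welch-type bound of order $K$, which says that $\T-1$ is at least about $K/M$ when $N\gg M$. Our main result is that this bound is asymptotically attained, by a single matrix, for all $K=o(M/\log M)$, provided that $N=o(M^{3/2}/\log^2M)$. We then show that for larger $K$ every matrix must lose an additional factor $(N/K)^{cK/M}$, as long as $2M\le N\le e^{\sqrt M}$. A second construction matches this up to constants, including the one in the exponent, when $M^{a_0}\le N\le M^a$ for fixed $1<a_0\le a$ and $K\le cM$. Both constructions are probabilistic.

Section II fixes the notation and the model. Section III states the results, Section IV compares them with existing bounds, and Section V concludes. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Notations}
The measurement matrix $\D\in\mathbb{R}^{M\times N}$ has unit-norm columns $\D_i$ and coherence $\mu=\max_{i\ne j}|\ip{\D_i}{\D_j}|$. The columns indexed by $S$ form $\D_S$, and $\mathbf{P}_S^\perp$ projects onto the orthogonal complement of their span. We write $\zeta_K$ for the minimum of $\|\D\x\|$ over unit vectors $\x$ with at most $K$ nonzero entries. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\x\|_0$ counts nonzero entries. Logarithms are natural, and $1\le K<M\le N$ throughout.

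\subsection{System Model}
A secondary user observes $\y=\D\x+\boldsymbol{\epsilon}$, where $\x$ is a sparse spectrum and $\boldsymbol{\epsilon}$ is white noise. The set selected by OLS depends on $\y$, and under a spark condition every set is selected for some input \cite[Lemma 3]{soussen}. We therefore consider bounds that hold for all sets at once, as those of \cite{cai,lu2} do. (The probability attached to (\ref{eq:source}) refers to a single submatrix.) The best such bound for $\D$ corresponds to
\begin{equation}\label{eq:def}
\T_K(\D)=\max_{|S|\le K,\ i\notin S}\|\mathbf{P}_S^\perp\D_i\|^{-2}\in[1,\infty].
\end{equation}
Let $\T_K^*$ be the infimum of $\T_K(\D)$ over all $M\times N$ matrices with unit-norm columns.

The quantity in (\ref{eq:def}) also has a meaning independent of OLS. When least squares is run on $S\cup\{i\}$, the noise variance in the $i$-th coefficient is multiplied by $\|\mathbf{P}_S^\perp\D_i\|^{-2}$. Thus $\T_K(\D)$ is the largest loss of signal-to-noise ratio that $K$ other channels of unknown amplitude can cause.

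The mapping factor is the sine of the angle between $\D_i$ and ${\rm span}(\D_S)$. Passing to the cotangent gives
\begin{equation}\label{eq:cot}
\T_K(\D)-1=\sup\frac{\ip{\vv}{\D_i}^2}{\|\vv-\ip{\vv}{\D_i}\D_i\|^2},
\end{equation}
where the supremum is over $|S|\le K$, $i\notin S$ and nonzero $\vv\in{\rm span}(\D_S)$.

\section{Limits of the Mapping Factor}

\subsection{A Welch-Type Bound and Its Attainment}
We begin with a benchmark. It is a short consequence of the volume sampling identity \cite{drvw} and Newton's inequalities, and for $K=1$ it is the Welch bound.

\begin{theorem}\label{thm:welch}
Every measurement matrix satisfies
\begin{equation}\label{eq:welch}
\T_K(\D)-1\ge\frac{K}{M-K}\Big(1-\frac MN\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:welch}.
\end{IEEEproof}

For upper bounds we combine coherence with a singular value, as \cite{lu} does. The form below needs neither a largest singular value nor a condition on $K\mu$.

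\begin{lemma}\label{lem:upper}
$\T_K(\D)-1\le K\mu^2/\zeta_{K+1}^2$.
\end{lemma}
\begin{IEEEproof}
For $\vv=\D_S\z$, the numerator in (\ref{eq:cot}) is at most $K\mu^2\|\z\|^2$. The denominator is at least $\zeta_{K+1}^2\|\z\|^2$.
\end{IEEEproof}

To meet (\ref{eq:welch}), it is thus enough to have the coherence of an optimal line packing together with the smallest singular values of a Gaussian matrix. Our main result is that the two are compatible.

\begin{theorem}\label{thm:exact}
For every $\eps\in(0,1)$ there is $c_\eps>0$ with the following property. If $M$ is sufficiently large and $M\le N\le c_\eps M^{3/2}/\log^2M$, then there is a matrix $\D$ with $\mu\le(1+\eps)/\sqrt M$ such that
\begin{equation}
\zeta_{K+1}\ge1-\eps,\qquad \T_K(\D)-1\le(1+\eps)\frac KM
\end{equation}
for all $K\le c_\eps M/\log M$.
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:curves} and \ref{app:exact}.
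\end{IEEEproof}

\begin{remark}
The columns are supported on the lines of a finite plane, as in \cite{devore,steiner}. Random signs on supports given by a code were used by Kane and Nelson \cite{kane} to preserve the norm of one fixed vector. Here each line carries many columns, though far fewer than it has points. Most entries are independent signs, and a few reserved rows make the columns on a line exactly orthogonal. We do not prove an upper restricted isometry bound. The proof uses only lower tails, which are known to need weaker assumptions \cite{oliveira}, and it splits a vector into concentrated and spread parts in the manner of \cite{rv08}.
\end{remark}

\subsection{Larger Sparsity Levels}
Replacing lines by curves of higher degree allows any polynomial number of columns, and sparsity proportional to $M$.

\begin{theorem}\label{thm:poly}
For every $a\ge1$ there is $C_a$ with the following property. If $M$ is sufficiently large and $M\le N\le M^a$, then there is a matrix $\D$ with $\mu\le C_a/\sqrt M$ such that
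\begin{equation}
\T_K(\D)-1\le C_a\frac KM\,N^{C_aK/M}
\end{equation}
for all $K\le M/C_a$.
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:curves} and \ref{app:poly}.
\end{IEEEproof}

The next theorem shows that the exponential factor cannot be removed by any choice of matrix.

\begin{theorem}\label{thm:converse}
There is an absolute constant $c>0$ such that, if $2M\le N\le e^{\sqrt M}$, every measurement matrix satisfies
\begin{equation}\label{eq:converse}
\T_K(\D)-1\ge c\,\frac KM\Big(\frac NK\Big)^{cK/M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:converse}.
\end{IEEEproof}

\begin{remark}
The proof finds an atom that is hard to detect in a noisy sum of random atoms. Concentration of measure then shows that adding this atom to any vector changes a smoothed approximation cost only slightly, and this step can be repeated. The passage from a divergence bound to a metric statement follows the idea of Marton \cite{marton}. The repetition of a small shift resembles almost-periodicity arguments \cite{croot}.
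\end{remark}

Combining Theorem \ref{thm:welch} with Theorem \ref{thm:exact}, and Theorem \ref{thm:poly} with Theorem \ref{thm:converse}, gives the optimum.

\begin{corollary}\label{cor}
Let $M\to\infty$.

1) If $N/M\to\infty$, $N=o(M^{3/2}/\log^2M)$ and $K=o(M/\log M)$, then
\begin{equation}
\T_K^*-1=(1+o(1))K/M.
\end{equation}

2) Fix $1<a_0\le a$ and let $M^{a_0}\le N\le M^a$. There are $c,C>0$, depending only on $a_0$ and $a$, such that for $K\le cM$,
\begin{equation}
c\,\frac KM\,N^{cK/M}\le\T_K^*-1\le C\,\frac KM\,N^{CK/M}.
\end{equation}
Moreover, $\T_K^*-1=O(K/M)$ if and only if $K=O(M/\log M)$.
\end{corollary}

\section{Comparisons with Existing Bounds}
The comparisons in this section are analytical and involve no simulation.

\subsection{Gaussian Matrices}
The logarithm in (\ref{eq:source}), which enters through $\mu^2$, cannot be removed by a better analysis of Gaussian matrices. Let $\D$ have normalized Gaussian columns, with $M^{a_0}\le N\le M^a$ and $a_0>1$. Divide the columns other than $\D_1$ into $K$ groups of size at least $M^{a_0-1}/2$, and approximate $\D_1$ by matching pursuit, using one group per step.

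The residual is independent of the next group. For a small $c>0$, each column of that group removes a fraction at least $c\log M/M$ of the residual energy with probability at least $M^{-(a_0-1)/2}$. With probability $1-o(1)$, every group therefore contains such a column, and $\T_K(\D)-1\ge cK\log M/M$. By Corollary \ref{cor}, Gaussian matrices miss the optimal $\T-1$ by a factor of order at least $\log M$ whenever $K=O(M/\log M)$.

\subsection{Bounds Based on Coherence}
Gershgorin's theorem gives, for $|S|\le K$ and $(K-1)\mu<1$,
\begin{equation}\label{eq:gersh}
\|\mathbf{P}_S^\perp\D_i\|^2\ge1-\frac{K\mu^2}{1-(K-1)\mu};
\end{equation}
see \cite{herzet}. For small $K$ this is already close to (\ref{eq:welch}). Consider the setting $M=1024$, $N=8192$, $K=4$ of \cite{lu}. With $\mu=0.135$ and $\rho=0.15$, (\ref{eq:source}) gives a mapping factor of about $0.926$. Placing eight normalized Hadamard columns on each nonvertical line of $\mathbb{F}_{32}^2$ gives $\mu=1/32$. By (\ref{eq:welch}) and (\ref{eq:gersh}), the best possible mapping factor at this size lies between $0.9978$ and $0.9983$.

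When $N\gg M$, however, (\ref{eq:gersh}) matches (\ref{eq:welch}) to first order only for $K=o(\sqrt M)$. Theorem \ref{thm:exact} extends this range to $K=o(M/\log M)$. For $N\ge M^{a_0}$, Theorem \ref{thm:converse} rules out any extension to $K\gg M/\log M$.

\section{Conclusion}
We have determined how far uniform bounds on the OLS mapping factor can be improved. In the ranges of Corollary \ref{cor}, the optimal $\T-1$ is $K/M$ to first order for $K=o(M/\log M)$, and it acquires a factor exponential in $K\log N/M$ beyond that scale. These results concern the mapping factor and the least-squares noise loss. They do not assert that OLS recovers all spectra in $K$ iterations at such sparsity levels. The exact constant for $K\asymp M/\log M$ remains open, as does the first-order behavior for $N\ge M^{3/2}$.

\appendices

\section{Proof of Theorem \ref{thm:welch}}\label{app:welch}
\begin{IEEEproof}
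Assume $\T_K(\D)<\infty$, so that any $K+1$ columns are independent. Let $e_j=\sum_{|S|=j}\det(\D_S^T\D_S)$, which is positive for $j\le K+1$. Adding $i$ to $S$ multiplies the determinant by $\|\mathbf{P}_S^\perp\D_i\|^2$. Summing over $|S|=K$ and $i\notin S$ gives
\[
(K+1)e_{K+1}\ge(N-K)e_K/\T_K(\D).
\]
The number $e_j$ is the $j$-th elementary symmetric polynomial of the $M$ eigenvalues of $\D\D^T$, whose sum is $N$. By Newton's inequalities, the ratios of consecutive terms of $e_j/\binom Mj$ are nonincreasing, so they are at most $N/M$. Hence $(K+1)e_{K+1}\le(M-K)(N/M)e_K$. It follows that $\T_K(\D)\ge\frac{M(N-K)}{N(M-K)}$, which is (\ref{eq:welch}).
\end{IEEEproof}

\section{Random Matrices Supported on Curves}\label{app:curves}
Both constructions have the following form. The rows are called points. A curve is a set of $w$ points, and two distinct curves share at most $r$ points. Each column of a random matrix $\A$ is assigned to a curve and vanishes outside it. Its entries on the curve are $\xi/\sqrt w$, where all the variables $\xi$ are independent and symmetric, with $|\xi|\le1$. If $\A$ has $N$ columns, then $\|\A\|\le\sqrt N$.

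Fix $\eps\in(0,1)$ and a unit vector $\x$. Let $m_\ell$ be the sum of $x_j^2$ over the columns assigned to the curve $\ell$. Call the $h=\lfloor\eps w/r\rfloor$ curves with largest $m_\ell$ the \emph{head} and the others the \emph{tail}. Let $\tau^2$ be the sum of $m_\ell$ over the tail. Write $\A\x=\mathbf{u}+\z$, where $\mathbf{u}$ comes from the head and $\z$ from the tail, and for each point $p$ set
\[
v_p=\frac1w\sum_{\ell\in{\rm tail},\ \ell\ni p}m_\ell .
\]
We use three facts.

(F1) The variables $z_p$ are independent of each other and of the head columns, and $\E e^{tz_p}\le e^{t^2v_p/2}$ for all real $t$.

(F2) At most $hr\le\eps w$ points of a head curve lie on another head curve.

(F3) For a head curve $\ell$, $\sum_{p\in\ell}v_p\le r\tau^2/w$. For every curve, $\sum_{p\in\ell}v_p\le2r/(\eps w)$.

To see (F3), note that each tail curve $\ell'\ne\ell$ contributes at most $rm_{\ell'}/w$. If $\ell$ is itself in the tail, it contributes $m_\ell\le1/(h+1)\le r/(\eps w)$.

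\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{IEEEproof}
It suffices to prove the theorem for small $\eps$ with errors $O(\eps\log(1/\eps))$ in place of $\eps$. Here $C$ denotes absolute constants, $c_\eps$ is sufficiently small, and $M$ is sufficiently large. The proof has three parts: 1) defining a random sign matrix; 2) bounding it from below on sparse vectors; 3) correcting its coherence.

\emph{1) The sign matrix.} Let $q$ be the largest prime with $q^2\le M$, so that $q=(1-o(1))\sqrt M$. Index $q^2$ rows by $\mathbb{F}_q^2$ and set the remaining rows to zero. Reserve $w'=\lceil\eps q\rceil$ values of the first coordinate. Each of the $q^2$ nonvertical lines then has $w'$ reserved points and $w=q-w'$ main points.

Let $n=\lceil N/q^2\rceil$. For each line $\ell$, draw an independent $w\times n$ block $\A_\ell$ with independent uniform entries $\pm1/\sqrt w$, and place it on the main points of $\ell$. Keep any fixed $N$ of the $nq^2$ columns and call the result $\A$. This is the setting of Appendix \ref{app:curves} with $r=1$.

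For an $s\times n$ matrix $\boldsymbol{\Xi}$ of independent signs, with probability at least $1-2e^{-t^2}$, every unit vector $\vv$ satisfies $|\,\|\boldsymbol{\Xi}\vv\|-\sqrt s\,|\le C(\sqrt n+t)$ \cite[Theorem 4.6.1]{vershynin}. Apply this to each block with $t^2=3\log q$. Apply it also to each set of $s=\lceil2\eps w\rceil$ rows of each block, with $t^2=s\log(ew/s)+3\log q$. With probability at least $1-4/q$, all blocks then have the following two properties:

(a) $\|\A_\ell^T\A_\ell-\mathbf{I}\|\le\delta:=C\sqrt{(n+\log q)/q}$.

(b) After any $2\eps w$ or fewer rows are deleted from $\A_\ell$, its squared smallest singular value is at least $1-\eta$, where $\eta=C\eps\log(1/\eps)$.

For (b), subtract the squared norm of the deleted submatrix, which is at most $C(s+n+t^2)/w$, from $1-\delta$. We have used that the bound on $N$ gives $n\le4c_\eps q/\log^2q$, and hence
\begin{equation}\label{eq:delta}
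n\le\eps w,\qquad 12\,\delta\log q\le\eps .
\end{equation}

\emph{2) Sparse vectors.} Fix a unit vector $\x$. Condition on its head blocks, and suppose that they satisfy (b). Call a main point \emph{light} if $v_p\le V:=2/(\eps w)^2$, and let $\sum'$ denote summation over light points. By (F3), each line has at most $\eps w$ main points that are not light. Therefore $\sum'v_p\ge(1-\eps)\tau^2$. By (F2), all but $2\eps w$ main points of a head line are light and lie on no other head line. Property (b) then gives
\[
U^2:={\sum}'u_p^2\ge(1-\eta)(1-\tau^2).
\]
By (F1),
\[
{\rm P}\Big\{2{\sum}'u_pz_p<-\eps U\Big\}\le e^{-\eps^2/(8V)}.
\]
Next, $\E z_p^2=v_p$ and $\sum'\E z_p^4\le3\sum'v_p^2\le3V$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's method give
\[
{\rm P}\Big\{{\sum}'z_p^2<{\sum}'v_p-\eps\Big\}\le e^{-\eps^2/(6V)}.
\]
Outside these two events, using $U\le U^2+1$,
\begin{equation}\label{eq:fixed}
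\|\A\x\|^2\ge U^2-\eps U+(1-\eps)\tau^2-\eps\ge1-\eta-3\eps .
\end{equation}
Thus the probability that all blocks satisfy (b) while (\ref{eq:fixed}) fails is at most $2e^{-\eps^4w^2/16}$.

Let $K_0=\lfloor2c_\eps M/\log M\rfloor$. The $K_0$-sparse unit vectors have a $(1/N)$-net of size at most $(3N^2)^{K_0}\le e^{8c_\eps M}$. For small $c_\eps$, a union bound shows that with probability $1-o(1)$, properties (a) and (b) hold and (\ref{eq:fixed}) holds on the whole net. Fix such an $\A$. Every $K_0$-sparse unit vector then satisfies
\begin{equation}\label{eq:uniform}
\|\A\x\|\ge\sqrt{1-\eta-3\eps}-N^{-1/2}.
\end{equation}

\emph{3) Coherence.} By (a), the matrix $\mathbf{R}_\ell=\mathbf{I}-(1-\delta)\A_\ell^T\A_\ell$ has eigenvalues in $[0,2\delta]$. Let $\mathbf{Q}_\ell$ be a uniformly random $w'\times n$ matrix with orthonormal columns, and put $\mathbf{B}_\ell=\mathbf{Q}_\ell\mathbf{R}_\ell^{1/2}$. Each column of $\mathbf{B}_\ell$ has a uniformly random direction and norm at most $\sqrt{2\delta}$. A coordinate of a uniform unit vector in $\mathbb{R}^{w'}$ exceeds $t$ in magnitude with probability at most $2e^{-w't^2/2}$. Take $t^2=6\log q/w'$. Since $\mathbf{B}_\ell$ has at most $q^2$ entries, some choice of $\mathbf{Q}_\ell$ makes all of them at most $\sqrt{12\delta\log q/w'}$ in magnitude. By (\ref{eq:delta}), this is at most $1/\sqrt w$.

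Form $\D$ by placing $\sqrt{1-\delta}\,\A_\ell$ on the main points of $\ell$ and $\mathbf{B}_\ell$ on its reserved points, keeping the same $N$ columns as before. The columns on one line are orthonormal. Columns on different lines share at most one row, and all entries have magnitude at most $1/\sqrt w$. Hence $\mu\le1/w=(1+O(\eps))/\sqrt M$.

Finally, the main rows alone give $\|\D\x\|\ge\sqrt{1-\delta}\,\|\A\x\|$. So (\ref{eq:uniform}) yields $\zeta_{K_0}\ge1-O(\eps\log(1/\eps))$. Since $K+1\le K_0$, Lemma \ref{lem:upper} completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}
\begin{IEEEproof}
Choose a prime $q\in[\sqrt M/2,\sqrt M]$ and let $r=\lceil2a\rceil$. For large $M$, $q^{r+1}\ge N$. As curves, take the graphs in $\mathbb{F}_q^2$ of $N$ distinct polynomials of degree at most $r$, with one column per curve, and pad with zero rows. Use Appendix \ref{app:curves} with $w=q$, $\eps=1/4$ and $\xi$ uniform on $[-1,-\frac12]\cup[\frac12,1]$.

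The columns of $\A$ have norms in $[\frac12,1]$. Let $\D$ be obtained by normalizing them. Then $\mu\le4r/q$, and any lower bound on the singular values of column submatrices of $\A$ also holds for $\D$.

Let $b$ be a large constant depending only on $r$. For $K\le M/b$, put $\theta=1+K\log N/M$ and $\beta=e^{-b\theta}$. We claim that every fixed unit vector $\x$ satisfies
\begin{equation}\label{eq:small}
{\rm P}\{\|\A\x\|<\beta\}\le e^{-4M\theta}.
\end{equation}
Set $\tau_0^2=1/(8192\,r\theta)$ and consider two cases.

\emph{Case 1: $\tau\le\tau_0$.} Let $\sum'$ run over the points that lie on exactly one head curve and have $v_p\le4r\tau_0^2/q^2$. By (F2) and (F3), each head curve has at least $q/2$ such points. Since $|\xi|\ge1/2$, we have $U^2:=\sum'u_p^2\ge(1-\tau^2)/8\ge1/16$. By the Cauchy--Schwarz inequality,
\[
\|\A\x\|\ge U+U^{-1}{\sum}'u_pz_p .
\]
By (F1), the last term is below $-1/8$ with probability at most $\exp(-q^2/(512r\tau_0^2))\le e^{-4M\theta}$. As $\beta\le1/8$, (\ref{eq:small}) follows.

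\emph{Case 2: $\tau>\tau_0$.} We have $\sum_\ell\min\{m_\ell,\tau^2/h\}\ge\tau^2$, because either all $h$ head curves have $m_\ell\ge\tau^2/h$, or all tail curves have $m_\ell<\tau^2/h$. Choose $0\le\tilde m_\ell\le\min\{m_\ell,\tau^2/h\}$ with sum $\tau^2$, and put $\tilde v_p=q^{-1}\sum_{\ell\ni p}\tilde m_\ell$. Since $h\ge q/(8r)$,
\[
\sum_p\tilde v_p=\tau^2,\qquad\sum_p\tilde v_p^2\le\frac{\tau^4}{qh}+\frac{r\tau^4}{q^2}\le\frac{9r\tau^4}{q^2}.
\]
The points with $\tilde v_p\ge\tau^2/(2q^2)$ carry at least half of the first sum. By the Cauchy--Schwarz inequality, their number $s$ is at least $q^2/(36r)\ge M/(144r)$.

If independent variables $\xi_j$ have densities bounded by $1$, then $\sum_j\alpha_j\xi_j$ has density at most $\sqrt2/\|\boldsymbol{\alpha}\|$ \cite[Theorem 1.2]{rv15}. The coordinate $(\A\x)_p$ is such a sum, with $\|\boldsymbol{\alpha}\|^2\ge\tilde v_p$. The $s$ chosen coordinates are therefore independent with densities at most $2q/\tau_0$. A ball of radius $\beta$ in $\mathbb{R}^s$ has volume at most $(\beta\sqrt{2\pi e/s})^s$. Hence
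\[
{\rm P}\{\|\A\x\|<\beta\}\le(50\sqrt r\,\beta/\tau_0)^s .
\]
For large $b$, the base is at most $e^{-576r\theta}$ for all $\theta\ge1$. This proves (\ref{eq:small}).

The $K$-sparse unit vectors have a net of accuracy $\beta/(2\sqrt N)$ and size at most $(N^2/\beta)^K\le e^{3M\theta}$. Apply (\ref{eq:small}) on this net and sum over $K$. With probability at least $1-Me^{-M}$,
\[
\zeta_K\ge\tfrac12e^{-b}N^{-bK/M}\quad\text{for all }K\le M/b .
\]
Lemma \ref{lem:upper} and $K+1\le2K$ now give the theorem.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
\begin{IEEEproof}
Let $L=\log(N/K)$ and let $C_0$ be a large absolute constant. Theorem \ref{thm:welch} gives $\T_K(\D)-1\ge K/(2M)$, which implies (\ref{eq:converse}) for small $c$ when $KL/M\le C_0$. Assume from now on that $KL/M>C_0$. Then $L>C_0$, and $K>C_0L$ because $L^2\le M$. So $k=\lfloor K/15\rfloor$ satisfies $k\ge K/30\ge L$. Define
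\[
u=\frac{kL}{2M},\qquad\sigma^2=\frac{k}{M(e^u-1)}.
\]
The proof has four parts: 1) choosing an atom $\D_i$; 2) defining an approximation cost; 3) bounding the effect of a shift by $\D_i$; 4) repeating the shift.

\emph{1) The atom.} Let $J_1,\dots,J_k$ be uniform indices, $s_1,\dots,s_k$ uniform signs and $\mathbf{g}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_M)$, all independent. Let $P$ be the law of
\[
\mathbf{Y}=\sum_{j=1}^ks_j\D_{J_j}+\sigma\mathbf{g}.
\]
The sum of atoms has mean square norm $k$. By independence and the capacity bound for the Gaussian channel,
\[
\sum_{j=1}^kI(J_j,s_j;\mathbf{Y})\le\frac M2\log\Big(1+\frac{k}{M\sigma^2}\Big)=\frac{kL}4 .
\]
The $k$ terms are equal. So for some index $i$ and some sign, the conditional law $Q$ of $\mathbf{Y}$ given these values of $(J_1,s_1)$ satisfies ${\rm KL}(Q\|P)\le L/4$. By symmetry, we may take the sign to be $+1$. Thus $Q$ is the law of $\D_i+\mathbf{Y}'$, where $\mathbf{Y}'=\mathbf{Y}-s_1\D_{J_1}$. Data processing gives ${\rm KL}(Q\|P)\ge Q(\mathcal{E})\log(1/P(\mathcal{E}))-\log2$ for every event $\mathcal{E}$. Hence
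\begin{equation}\label{eq:transfer}
P(\mathcal{E})\le e^{-L}\quad\Longrightarrow\quad Q(\mathcal{E})\le1/3 .
\end{equation}

\emph{2) The cost.} For $\e,\y\in\mathbb{R}^M$, define
\begin{align*}
\|\e\|_*&=\frac1\sigma\Big(\frac{k}{\sqrt M}\|\e\|+\sqrt k\,|\ip{\e}{\D_i}|\Big),\\
\phi(\y)&=\min_{\x:\ x_i=0}\big\{\|\x\|_0+\|\y-\D\x\|_*\big\}.
\end{align*}
Then $\phi(\mathbf{0})=0$, and $\phi$ is $1$-Lipschitz for $\|\cdot\|_*$. Adding a multiple of any $\D_j$ with $j\ne i$ changes $\phi$ by at most $1$.

Let $\mathcal{G}$ be the event that no $J_j$ equals $i$. Its complement has probability at most $k/N\le e^{-L}/15$. Put $F(\y)=\E[\phi(\y+\mathbf{Y})\mid\mathcal{G}]$. Since $\E\|\sigma\mathbf{g}\|_*\le2k$,
\begin{equation}\label{eq:smooth}
|F(\y)-\phi(\y)|\le3k\quad\text{for all }\y.
\end{equation}

Given $\mathcal{G}$, the pairs $(J_j,s_j)$ remain independent, and changing one of them changes $\phi(\y+\mathbf{Y})$ by at most $2$. As a function of $\mathbf{g}$, this quantity is $2\sqrt k$-Lipschitz, because $k\le M$. Gaussian concentration, followed by the bounded differences inequality, bounds its centered moment generating function by $e^{4kt^2/2}e^{kt^2/2}=e^{5kt^2/2}$. Set $\Delta=4\sqrt{kL}$. Given $\mathcal{G}$, each of the two events
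\begin{equation}\label{eq:conc}
\pm\big(\phi(\y+\mathbf{Y})-F(\y)\big)>\Delta
\end{equation}
then has probability at most $e^{-1.6L}$, for every $\y$.

\emph{3) One shift.} Fix $\y$, and let $\mathcal{E}=\{\z:\phi(\y+\z)>F(\y)+\Delta\}$. Then $P(\mathcal{E})\le e^{-L}/15+e^{-1.6L}\le e^{-L}$. By (\ref{eq:transfer}), with probability at least $2/3$,
\begin{equation}\label{eq:one}
\phi(\y+\D_i+\mathbf{Y}')\le F(\y)+\Delta .
\end{equation}
Now apply the bound on (\ref{eq:conc}) at $\y+\D_i$. On $\mathcal{G}$, replacing $\mathbf{Y}$ by $\mathbf{Y}'$ changes $\phi$ by at most $1$. So with probability at least $1-e^{-L}>1/3$,
\begin{equation}\label{eq:two}
\phi(\y+\D_i+\mathbf{Y}')\ge F(\y+\D_i)-\Delta-1 .
\end{equation}
Some outcome satisfies both (\ref{eq:one}) and (\ref{eq:two}). Therefore
\begin{equation}\label{eq:shift}
F(\y+\D_i)\le F(\y)+9\sqrt{kL}\quad\text{for all }\y.
\end{equation}

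\emph{4) Many shifts.} Let $n=\lfloor\sqrt{k/L}\rfloor\ge\frac12\sqrt{k/L}$. Applying (\ref{eq:shift}) $n$ times and (\ref{eq:smooth}) twice gives $\phi(n\D_i)\le15k\le K$. Hence there is a combination $\vv$ of at most $K$ columns other than $\D_i$ such that $\e=n\D_i-\vv$ satisfies
\[
\|\e\|\le15\sigma\sqrt M,\qquad|\ip{\e}{\D_i}|\le15\sigma\sqrt k .
\]
Since $u\ge C_0/60$, we have $\sigma^2L=2u/(e^u-1)\le1/3600$ for large $C_0$. So $|\ip{\e}{\D_i}|\le n/2$, and thus $\ip{\vv}{\D_i}\ge n/2$. The component of $\vv$ orthogonal to $\D_i$ has norm at most $\|\e\|$. By (\ref{eq:cot}) and $e^u-1\ge ue^{u/2}$,
\[
\T_K(\D)-1\ge\frac{n^2}{900\,\sigma^2M}\ge\frac{e^u-1}{3600\,L}\ge\frac{k}{7200\,M}\,e^{kL/(4M)} .
\]
As $k\ge K/30$, this proves (\ref{eq:converse}).
\end{IEEEproof}

\end{document}
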